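# An Elementary Proof of the Clustering Condition for Nonparametric Random Process Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of grouping finite segments of stationary Gaussian processes, observed in noise and with entries missing at random, by the process that generated them. Tschannen and Bölcskei gave a condition under which two algorithms, nearest neighbor process clustering (NNPC) and a one-step version of $k$-means (KM), succeed with high probability. We give a short proof of their result that invokes no concentration theorem. Parseval's identity reduces the problem to the sample autocorrelation at a single lag. There the missing entries enter only through the number of observed pairs, which is a sum of two binomial random variables. The argument also relaxes the original condition: its dependence on the sampling probability $p$ improves from $1/p^2$ to the optimal $1/p$.

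## I. Introduction

Suppose that each of $N$ time series of length $M$ is drawn from one of $L$ unknown stationary Gaussian processes, corrupted by white noise, and randomly subsampled. To find out which series share a source, one can estimate their power spectral densities (PSDs) and compare the estimates in $L^1$-distance. The main result of Tschannen and Bölcskei [1, Thms. 1–3] is an explicit condition under which this approach succeeds with probability at least $1-6N/M^2$.

The proof in [1] treats the PSD estimate at each frequency as one quadratic form involving all lags. This requires a tail inequality for Gaussian quadratic forms, a norm inequality for Hadamard products, and a Hanson–Wright-type inequality for Bernoulli vectors, which is derived for the purpose by decoupling.

*Contributions:* We show that all three tools can be dropped. The algorithms use only $L^1$-distances, the $L^1$-norm is at most the $L^2$-norm, and the $L^2$-norm can be computed lag by lag. What remains is a tail bound for one sample autocorrelation, and this follows from a direct estimate of its moment generating function. We keep the assumptions of [1] and obtain the same conclusions under a weaker clustering condition and with a smaller failure probability.

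*Relation to prior work:* The only earlier proofs of these guarantees known to us are those in [1] and, for complete observations, in [2]. We retain their bias estimate and their reduction to a separation property of the distances. For KM, this reduction goes back to Ryabko [3]. Two steps in [1, App. B] appear to need more justification than is given there. First, a tail bound valid at a fixed frequency is applied to a supremum over frequencies. Second, the remaining error term is bounded by its modulus at frequency zero, although its Fourier coefficients can have either sign. Neither step occurs in our proof.

Pointwise and uniform finite-sample bounds for PSD estimators with complete data were obtained from the Hanson–Wright inequality in [4]. Lagged sample covariances are analyzed in [5] for Gaussian processes and in [6], [7] for partially observed autoregressions. The scaling $1/p$ is known in covariance estimation from independent incomplete vectors [8].

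The individual techniques we use are classical. Controlling a windowed estimator through its largest entrywise error is the approach of Bickel and Levina [9]. The Gaussian computation is the usual one for weighted $\chi^2$-variables [10, Lem. 1], combined with the standard bound on Toeplitz matrices [11, Lem. 4.1]. Splitting a dependent sum into sums of independent terms is due to Hoeffding [12, Sec. 5]; see also [13]. We prove what we need from each of these.

*Notation:* We write $\|\mathbf H\|$ and $\|\mathbf H\|_F$ for the spectral and Frobenius norms of a matrix, $[L]$ for $\{1,\dots,L\}$, and $\delta[m]$ for the unit impulse. Logarithms are natural.

## II. Formal problem statement and algorithms

The data set $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_L$, $L\ge2$, consists of $N$ real sequences $x[0],\dots,x[M-1]$. The $n_\ell\ge 1$ sequences in $\mathcal X_\ell$ come from the $\ell$-th generative model, and the goal is to recover the sets $\mathcal X_\ell$. Each entry is retained with probability $p\in(0,1]$ and is otherwise set to zero. Two entries at lag $m$ are then both retained with probability $u[m]$, where $u[0]:=p$ and $u[m]:=p^2$ for $m\ne0$.

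Fix a real even window $g$ with $g[0]=1$ and $g[m]=0$ for $|m|\ge M$, whose Fourier transform $g(f):=\sum_m g[m]e^{-\mathrm i2\pi fm}$ satisfies $0\le g(f)\le A$. As in [1], each $x\in\mathcal X$ is assigned the bias-corrected Blackman–Tukey estimate

$$
\hat s_x(f):=\sum_{|m|<M}\frac{g[m]}{u[m]}\,\hat r_x[m]\,e^{-\mathrm i2\pi fm},
\qquad
\hat r_x[m]:=\frac1M\sum_{n=0}^{M-|m|-1}x[n]\,x[n+|m|],
\tag{1}
$$

and observations are compared through

$$
d(x,x'):=\frac12\int_0^1|\hat s_x(f)-\hat s_{x'}(f)|\,\mathrm df .
$$

Both algorithms may break ties arbitrarily.

**The NNPC algorithm [1].** Given a parameter $q$, let every $x\in\mathcal X$ select the $q$ other observations closest to it. Form the graph $G$ on $\mathcal X$ in which each selection of $x'$ by $x$ adds weight $e^{-2d(x,x')}$ to the edge $\{x,x'\}$. Partition $G$ by normalized spectral clustering.

**The KM algorithm [1], [3].** Take the first observation as a center. Until there are $L$ centers, add an observation whose distance to the nearest existing center is largest. Then assign every observation to its nearest center.

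## III. Analytical performance results

The statistical model is that of [1]. Every $x\in\mathcal X_\ell$ consists of $M$ consecutive samples of

$$
U^{(\ell)}[m]\,\big(X^{(\ell)}[m]+W^{(\ell)}[m]\big),\qquad m\in\mathbb Z,
$$

where the three processes are independent and:

- $U^{(\ell)}$ is i.i.d. Bernoulli with mean $p$;
- $W^{(\ell)}$ is zero-mean white Gaussian noise of variance $\sigma^2$;
- $X^{(\ell)}$ is zero-mean stationary Gaussian, with absolutely summable autocorrelation function $r^{(\ell)}$ and PSD $s^{(\ell)}$ satisfying $\int_0^1s^{(\ell)}(f)\,\mathrm df=1$.

Different observations may depend on each other in any way. Set

$$
B:=\max_{\ell}\sup_f s^{(\ell)}(f),
\qquad
\Delta:=\min_{k\ne\ell}\frac12\int_0^1|s^{(k)}(f)-s^{(\ell)}(f)|\,\mathrm df .
$$

Since $g(f)$ and the PSDs are nonnegative with integral one, we have $A\ge1$, $B\ge1$, and $\Delta\le1$. The bias caused by the window is measured by

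$$
\mu_{\max}:=\max_\ell\sum_{m\in\mathbb Z}|h[m]|\,|r^{(\ell)}[m]|,
\qquad
h[m]:=1-g[m]\Big(1-\frac{|m|}M\Big).
\tag{2}
$$

Note that $h[0]=0$ and that $h[m]=1$ for $|m|\ge M$.

**Definition 1** (No false connections [1])**.** The graph $G$ has *no false connections* if both endpoints of every edge lie in the same set $\mathcal X_\ell$.

**Theorem 1.** *Let $\mathcal X$ follow the model above, let $q\le\min_\ell(n_\ell-1)$, and set $K:=1+B+2\sigma^2$. If*

$$
\Delta>\frac{10K}{p}\sqrt{\frac{A\log M}{M}}+2\mu_{\max},
\tag{3}
$$

*then $G$ has no false connections with probability at least $1-2N/M^2$.*

**Theorem 2.** *Let $\mathcal X$ follow the model above. If (3) holds, then KM returns the partition $\{\mathcal X_1,\dots,\mathcal X_L\}$ with probability at least $1-2N/M^2$.*

Both theorems are proved in Appendix A. Theorems 1 and 2 of [1] assert the same conclusions, with probability at least $1-6N/M^2$, under the condition

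$$
\Delta>\frac{8\sqrt2\,A\,\big(B+\sigma^2+\sqrt2(1+p)(1+\sigma^2)\big)}{p^2}\sqrt{\frac{\log M}{M}}+2\mu_{\max}.
\tag{4}
$$

Condition (4) implies (3) for all parameter values, because $10<8\sqrt2$, $\sqrt A\le A$, $1/p\le1/p^2$, and $K=(B+\sigma^2)+(1+\sigma^2)$. Those two theorems are therefore recovered in full.

The exponent of $p$ in (3) cannot be improved. Take $s^{(1)}(f)=1+\cos2\pi f$ and $s^{(2)}(f)=1-\cos2\pi f$, with $\sigma$ and $N\ge3$ fixed and the observations independent. For $M\ge10$ and $g[m]=\max\{0,1-|m|/10\}$, we have $A=10$, $\Delta=2/\pi$, and $\mu_{\max}<0.2$. Thus (3) holds once $p^2M/\log M$ exceeds a constant.

On the other hand, with probability at least $1-NMp^2$, no observation retains two adjacent entries. Given such a sampling pattern, the retained entries are i.i.d. $\mathcal N(0,1+\sigma^2)$ under either model. Hence no algorithm can reliably recover the partition when $p^2M\to0$.

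## Appendix A. Proofs of Theorems 1 and 2

Both theorems follow from the next result, which is proved in Appendix B.

**Theorem 3.** *Let $\mathcal X$ follow the model of Section III and assume (3). Then, with probability at least $1-2N/M^2$, all $k,\ell\in[L]$, $x\in\mathcal X_k$, and $x'\in\mathcal X_\ell$ satisfy*

$$
d(x,x')<\Delta/2\quad\text{if }k=\ell,
\qquad\qquad
d(x,x')>\Delta/2\quad\text{if }k\ne\ell.
\tag{5}
$$

In particular, every distance within a cluster is smaller than every distance between clusters. This is the strict separation property [14] asserted in [1, Thm. 3].

*Proof of Theorem 1:* Suppose that (5) holds. Each $x\in\mathcal X_\ell$ is strictly closer to the other $n_\ell-1\ge q$ members of $\mathcal X_\ell$ than to any observation outside $\mathcal X_\ell$. It therefore selects only members of $\mathcal X_\ell$. ∎

*Proof of Theorem 2:* Suppose that (5) holds. An observation is within $\Delta/2$ of an existing center if and only if its cluster contains a center. As long as some cluster has no center, the next center is therefore taken from such a cluster. In the end each cluster contains exactly one center, and by (5) all its members are assigned to that center. ∎

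## Appendix B. Proof of Theorem 3

Denote the normalized fluctuation of the sample autocorrelation by

$$
\gamma_x[m]:=\frac{\hat r_x[m]-\mathbb E[\hat r_x[m]]}{u[m]},
$$

and set

$$
t:=\frac{5K}{p}\sqrt{\frac{\log M}{M}} .
$$

Condition (3) says that $t\sqrt A+\mu_{\max}<\Delta/2$. Since $A\ge1\ge\Delta$, it forces $t\le1$. Lemma 1 below then gives

$$
\mathrm P\big[|\gamma_x[m]|>t\big]\le2M^{-25/8}\le2M^{-3}.
$$

As $\gamma_x$ is even, a union bound over $N$ observations and $M$ lags shows that, with probability at least $1-2N/M^2$, we have $|\gamma_x[m]|\le t$ for all $x\in\mathcal X$ and $|m|<M$. We show that (5) holds on this event.

Let $x\in\mathcal X_\ell$. Then $\mathbb E[\hat r_x[m]]=u[m]\,(1-|m|/M)\,(r^{(\ell)}[m]+\sigma^2\delta[m])$, so (1) and (2) give

$$
\hat s_x(f)-s^{(\ell)}(f)-\sigma^2
=\sum_{|m|<M}g[m]\gamma_x[m]e^{-\mathrm i2\pi fm}-\sum_{m\in\mathbb Z}h[m]r^{(\ell)}[m]e^{-\mathrm i2\pi fm}.
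$$

The second sum has modulus at most $\mu_{\max}$. By Parseval's identity, the squared $L^2$-norm of the first is

$$
\sum_{|m|<M} g[m]^2\gamma_x[m]^2\le t^2\int_0^1g(f)^2\,\mathrm df\le t^2A\int_0^1g(f)\,\mathrm df=t^2A .
$$

Since the $L^1$-norm on $[0,1)$ is at most the $L^2$-norm,

$$
\int_0^1\big|\hat s_x(f)-s^{(\ell)}(f)-\sigma^2\big|\,\mathrm df\le t\sqrt A+\mu_{\max}<\frac\Delta2 .
$$

For $x\in\mathcal X_k$ and $x'\in\mathcal X_\ell$, the offset $\sigma^2$ cancels in $\hat s_x-\hat s_{x'}$. By the triangle inequality, $d(x,x')$ thus differs from $\frac12\int_0^1|s^{(k)}(f)-s^{(\ell)}(f)|\,\mathrm df$ by less than $\Delta/2$. The latter quantity is $0$ if $k=\ell$ and at least $\Delta$ otherwise, which proves (5). ∎

It remains to prove the bound for a single lag.

**Lemma 1.** *For every $x\in\mathcal X$, $0\le m<M$, and $0\le t\le1$,*

$$
\mathrm P\big[|\gamma_x[m]|>t\big]\le2\exp\Big(-\frac{p^2Mt^2}{8K^2}\Big).
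$$

*Proof.* Put $b:=B+\sigma^2$ and $v:=1+\sigma^2$, so that $1\le v\le b$ and $K=b+v$. For $x\in\mathcal X_\ell$, write $x[n]=\xi_nz_n$, where $\boldsymbol\xi$ is the Bernoulli sampling pattern and $\mathbf z\sim\mathcal N(0,\mathbf R)$ is independent of $\boldsymbol\xi$. We have $\|\mathbf R\|\le b$, because for every real vector $\mathbf c$,

$$
\mathbf c^\top\mathbf R\mathbf c=\int_0^1\big(s^{(\ell)}(f)+\sigma^2\big)\Big|\sum_nc_ne^{\mathrm i2\pi fn}\Big|^2\mathrm df\le b\sum_nc_n^2 .
$$

With $n$ ranging over $0,\dots,M-m-1$, define

$$
\eta_n:=\xi_n\xi_{n+m},\qquad T:=\sum_n\eta_n,\qquad S:=\sum_n\eta_nz_nz_{n+m}=M\hat r_x[m].
$$

Thus $T$ counts the observed pairs at lag $m$, and $\mathbb E[T]\le\tau:=Mu[m]$. Moreover, $\mathbb E[S\mid\boldsymbol\xi]=\rho T$, where $\rho:=\mathbb E[z_0z_m]$ satisfies $|\rho|\le v$.

Let $\lambda:=\pm t/(4K^2)$ and $\theta:=\lambda\rho+2\lambda^2b^2$. Then

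$$
|\lambda|b\le|\lambda|b^2\le\tfrac14,
\qquad
|\theta|\le|\lambda|\big(v+\tfrac12\big)\le\tfrac32|\lambda|v\le\tfrac12 .
\tag{6}
$$

We average $e^{\lambda S}$ first over $\mathbf z$ and then over $\boldsymbol\xi$.

*Average over $\mathbf z$:* Fix $\boldsymbol\xi$. Then $S=\mathbf z^\top\mathbf Q\mathbf z$, where $\mathbf Q$ has entry $\eta_n$ in position $(n,n+m)$ and is zero elsewhere. Since $\mathbf Q$ is a $0/1$ matrix supported on one diagonal, $\|\mathbf Q\|\le1$ and $\|\mathbf Q\|_F^2=T$. The symmetric matrix $\mathbf H:=\frac12\mathbf R^{1/2}(\mathbf Q+\mathbf Q^\top)\mathbf R^{1/2}$ therefore satisfies $\|\mathbf H\|\le b$ and $\|\mathbf H\|_F^2\le b^2T$.

Diagonalizing $\mathbf H$ shows that $S$ is distributed as $\sum_ja_jy_j^2$, where the $y_j$ are i.i.d. standard normal and the eigenvalues $a_j$ obey

$$
|a_j|\le b,\qquad\sum_ja_j^2\le b^2T,\qquad\sum_ja_j=\mathbb E[S\mid\boldsymbol\xi]=\rho T .
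$$

By (6) and the inequality $-\log(1-w)\le w+w^2$ for $|w|\le\frac12$,

$$
\mathbb E[e^{\lambda S}\mid\boldsymbol\xi]=\prod_j(1-2\lambda a_j)^{-1/2}
\le\exp\Big(\sum_j\big(\lambda a_j+2\lambda^2a_j^2\big)\Big)\le e^{\theta T}.
\tag{7}
$$

*Average over $\boldsymbol\xi$:* For $m\ge1$, split $T=T_0+T_1$ according to the parity of $\lfloor n/m\rfloor$. Two distinct pairs $\{n,n+m\}$ and $\{n',n'+m\}$ intersect only if $|n-n'|=m$, in which case the parities differ. The pairs within each class are thus disjoint, so $T_0$ and $T_1$ are each binomial. For $m=0$, take $T_0=T$ and $T_1=0$.

A binomial variable $Y$ satisfies $\mathbb E[e^{wY}]\le\exp((e^w-1)\mathbb E[Y])$, as one sees by applying $1+a\le e^a$ to each factor of its moment generating function. The Cauchy–Schwarz inequality now yields

$$
\mathbb E[e^{\theta T}]\le\big(\mathbb E[e^{2\theta T_0}]\,\mathbb E[e^{2\theta T_1}]\big)^{1/2}
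\le\exp\Big(\frac{e^{2\theta}-1}{2}\,\mathbb E[T]\Big)
\le\exp\big((\theta+2\theta^2)\,\mathbb E[T]\big),
\tag{8}
$$

where the last step uses (6) and $e^w\le1+w+w^2$ for $|w|\le1$.

*Tail bound:* By (6) and $v\le b$, we have $\lambda^2b^2+\theta^2\le\lambda^2(b^2+3v^2)\le\lambda^2K^2$. Combining (7) and (8) with $\mathbb E[S]=\rho\,\mathbb E[T]$ gives

$$
\mathbb E\big[e^{\lambda(S-\mathbb E[S])}\big]\le\exp\big(2(\lambda^2b^2+\theta^2)\,\mathbb E[T]\big)\le\exp(2\lambda^2K^2\tau).
$$

Finally, $S-\mathbb E[S]=\tau\gamma_x[m]$. Markov's inequality, applied once for each sign of $\lambda$, gives

$$
\mathrm P\big[|\gamma_x[m]|>t\big]\le2\exp\big(-|\lambda|\tau t+2\lambda^2K^2\tau\big)=2\exp\Big(-\frac{\tau t^2}{8K^2}\Big),
$$

and the claim follows from $\tau\ge p^2M$. ∎
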